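# The Causal Fragment of Temporal Message Passing

Claude

*Autonomous unpublished manuscript*

**Abstract.** Temporal graph neural networks pass messages in two main ways. A global model reads the state that a neighbour had when an interaction took place, whereas a local model reads its present state. Wałęga and Rawson showed that local models are strictly more expressive when node colours do not change over time. We ask whether any of this extra power is available to a *causal* model, whose output at a node depends only on interactions that can reach the node along a time-respecting walk. It is not: causal local models compute exactly the same functions as global models with the same number of layers. Our main result is a finite version of this statement, of optimal order. A local model that is causal on graphs with at most $32n^2$ nodes agrees with a global model on graphs with at most $n$ nodes, regardless of its depth and of the number of snapshots. Causality up to $(1-o(1))n^2$ nodes does not suffice.

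## Introduction

Message-passing temporal graph neural networks (MP-TGNNs) compute node embeddings from timestamped interactions. Wałęga and Rawson (2025) divide them into *global* and *local* models, according to whether a message carries the sender's past or present embedding. On colour-persistent graphs, where node features are constant in time, they prove that local models distinguish strictly more nodes.

Their separating example has a notable feature. A node $a$ meets $b$, and only afterwards does $b$ meet $c$. A local model lets the second meeting affect the embedding of $a$, although no chain of interactions could have carried anything from that meeting to $a$. In many tasks such information is irrelevant. Whether $a$ has caught an infection, for example, depends only on the interactions in its *causal past*.

This raises several questions. Are local models stronger only because they look outside the causal past, or can they also extract more from within it? If a local model separates two nodes that no global model can separate, must it violate causality on some input? How large must that input be? A local model can indeed learn more from the causal past itself, because it can combine an old interaction with what the other participant did later. We show that it cannot do so while remaining causal.

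**Contributions.** All results concern colour-persistent graphs.

- We show that a function is computed by a global model with $L$ layers if and only if it is causal and computed by a local model with $L$ layers (Theorem 2).
- We show that this fails for graphs of a fixed size. A local model can be causal on all graphs with up to $(1-o(1))n^2$ nodes and still separate two $n$-node graphs that no global model separates (Theorem 3).
- We prove the matching upper bound $32n^2$ (Theorem 5). The proof needs a new approach, because reducing two graphs to a common causal past can take exponentially many nodes (Theorem 4).
- We extend the characterisation to unbounded depth, and show that a violation of causality can be found in polynomial time from black-box access to the model (Corollaries 6 and 7).

## Background

**Temporal graphs.** Consider a colour-persistent temporal graph and a timestamped node $(v,t)$. The models below ignore snapshots after $t$ and read time only through differences. We therefore record an edge at time $t'\le t$ by its *age* $t-t'$.

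A *graph* $X=(V,E,c)$ has a finite set $V$ of nodes, a colouring $c$ of nodes by feature vectors, and a finite set $E$ of *events* $(\{x,y\},a)$, with $x\ne y$ and real age $a\ge0$. For such an event, $y$ is an *$a$-neighbour* of $x$. We write $|X|$ for the number of nodes, which places no bound on the number of ages. A *rooted graph* is a pair $(X,v)$ with $v\in V$; we often omit the root.

**Temporal message passing.** Following Wałęga and Rawson (2025), a model sets $\mathbf h_x^{(0)}(t)=c(x)$ and

$$\mathbf h_x^{(\ell)}(t)=\mathsf{COM}^{(\ell)}\Big(\mathbf h_x^{(\ell-1)}(t),\ \mathsf{AGG}^{(\ell)}\{\!\{(\star,\,g(t-t'))\mid \{x,y\}\text{ is an edge at time }t'\le t\}\!\}\Big).$$

The model is *global* if $\star=\mathbf h_y^{(\ell-1)}(t')$ and *local* if $\star=\mathbf h_y^{(\ell-1)}(t)$. As in their definition, $\mathsf{COM}$, $\mathsf{AGG}$ and $g$ are arbitrary functions. A model with $L\ge1$ layers *computes* the function $(X,v)\mapsto\mathbf h_v^{(L)}(t)$.

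**Weisfeiler-Leman colours.** In terms of ages, their local and global colourings take the following form. Let $\lambda^0(x)=\gamma_a^0(x)=c(x)$ and

$$\begin{aligned}
\lambda^{\ell+1}(x)&=\big(c(x),\ \{\!\{(b,\lambda^\ell(y))\mid(\{x,y\},b)\in E\}\!\}\big),\\
\gamma_a^{\ell+1}(x)&=\big(c(x),\ \{\!\{(b,\gamma_b^\ell(y))\mid(\{x,y\},b)\in E,\ b\ge a\}\!\}\big).
\end{aligned}$$

Two rooted graphs are *locally equivalent* if their roots have the same $\lambda^\ell$ for all $\ell$. They are *globally equivalent* if their roots have the same $\gamma_0^\ell$ for all $\ell$.

A partition of the nodes is *$a$-equitable* if nodes in the same class have the same colour and equally many $a$-neighbours in each class. It is *equitable* if this holds for all $a$. We use three basic facts.

- **(F1)** Each colour of round $\ell+1$ determines the corresponding colour of round $\ell$. Moreover, $\lambda^\ell(x)$ determines $\gamma_a^\ell(x)$, which determines $\gamma_b^\ell(x)$ for $b\ge a$. In each case one discards entries of the nested multisets.
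- **(F2)** A vector-valued function is computed by a local model with $L$ layers if and only if it depends only on $\lambda^L(v)$. The same holds for global models and $\gamma_0^L(v)$. Necessity follows by induction on layers. For sufficiency, let $g$ be the identity, let $\mathsf{AGG}$ and $\mathsf{COM}$ encode their arguments injectively as reals, and apply the desired function in the last layer.
- **(F3)** Two rooted graphs are locally equivalent if and only if their roots share a class of an equitable partition of the disjoint union. On $m$ nodes, $\lambda^\ell$ induces an equitable partition for all $\ell\ge m$. These are standard properties of colour refinement.

## Related Work

The closest result is the strict inclusion of Wałęga and Rawson (2025). Souza et al. (2022) show that additional local layers can replace node memory. They also introduce monotone temporal computation trees, a variant of which we use in Theorem 2. Sälzer, Wałęga, and Lange (2025) give a fragment of a product logic that global models can express. Heeg et al. (2025) define an isomorphism notion that preserves time-respecting paths and design a model around it. To our knowledge, no earlier work determines which local models are equivalent to global ones.

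Theorem 2 is a preservation theorem in the tradition of van Benthem and of its finite versions (Rosen 1997; Otto 2004). Wałęga and Cuenca Grau (2026) prove such theorems for static GNNs, for preservation under embeddings and homomorphisms. The unravelling method in our proof of Theorem 2 comes from this tradition. Theorems 3–5 address a quantitative question instead: up to what size must the invariance hold?

The causal past goes back to Lamport (1978), and the use of coverings against anonymous computation to Angluin (1980). Our chains of partitions resemble the history trees of Di Luna and Viglietta (2022). Lemma 12 is the multi-circulant construction of Kiefer, Schweitzer, and Selman (2015), applied to each snapshot.

## Causal Characterisation

We read time-respecting walks backwards from the root, so ages along them never decrease. As in the models above, several consecutive steps may use the same snapshot.

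**Definition 1.** A *causal walk* starts at the root and traverses events of non-decreasing ages. The *causal past* $\mathsf{past}(X)$ is the rooted graph formed by the root and all events on causal walks. A function $f$ on rooted graphs is *$N$-causal* if $f(X)=f(\mathsf{past}(X))$ whenever $|X|\le N$. It is *causal* if this holds for all $N$. We use the same terms for a model computing $f$.

Causality is exactly what separates the two mechanisms.

**Theorem 2.** *For any function $f$ on rooted graphs and any $L\ge1$, the following are equivalent:*

- *$f$ is computed by a global model with $L$ layers,*
- *$f$ is causal and is computed by a local model with $L$ layers.*

*Proof sketch.* A local model cannot tell a graph from its unravelling to depth $L$. If the model is causal, we may also prune this tree to its causal past. The pruned tree can be reconstructed from $\gamma_0^L(v)$. Full proofs of all theorems are in the appendix. ∎

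The theorem also covers link prediction. If a function of two local embeddings depends only on the union of the two causal pasts, then it is a function of two global embeddings. To see this, place the endpoints in disjoint copies of the graph and apply Theorem 2 to one endpoint at a time.

## Causality on Small Graphs

Theorem 2 assumes causality on all graphs. For an input with $n$ nodes and $T$ snapshots, its proof uses a tree that can have about $(nT)^L$ nodes. One might hope that causality on graphs of the input's own size is enough. This is far from true.

**Theorem 3.** *Let $p$ be a prime with $7\le p\le n$. Some $(np-1)$-causal local model separates two globally equivalent rooted graphs with $n$ nodes. Both graphs have one colour and two snapshots, and each is its own causal past.*

*Proof sketch.* The model checks that the root is the centre of an $n$-node star of age $0$, and lies on a cycle of age $1$ whose length is divisible by $p$. A local model cannot measure the cycle, but it can measure the proportion of its nodes that are equivalent to the root. With fewer than $np$ nodes there is no room for $p$ stars, so a factor $p$ cannot cancel from this fraction. ∎

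For an upper bound independent of depth, the natural plan is to imitate Theorem 2. Given two globally equivalent graphs, one would replace each by a locally equivalent graph so that the causal pasts become isomorphic. This plan cannot give a polynomial bound.

**Theorem 4.** *For every $k\ge1$ there are globally equivalent rooted graphs $G$ and $H$ with $4k+1$ nodes and the following property. If $\tilde G$ and $\tilde H$ are locally equivalent to $G$ and $H$, respectively, and have isomorphic causal pasts, then these pasts have at least $2^k$ nodes.*

*Proof sketch.* The graphs differ in $k$ gadgets attached to the root. Each gadget doubles the number of copies of the root that a common past must contain. ∎

## Quadratic Causality Threshold

Despite Theorem 4, the bound in Theorem 3 is optimal up to a constant factor.

**Theorem 5.** *Let $f$ be a function on rooted graphs that is invariant under local equivalence; for example, $f$ may be computed by a local model of any depth. If $f$ is $32n^2$-causal, then some global model with $2n$ layers computes $f$ on all rooted graphs with at most $n$ nodes.*

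*Proof sketch.* We connect any two globally equivalent graphs by a long sequence of small graphs, in which each step preserves either the local colours or the causal past. A double cover lets us give one node a private copy of the older events. We transform that copy recursively and then merge it back, so sizes add along the recursion instead of multiplying. The snapshots fall into fewer than $2n$ blocks. After each block has been made rotationally symmetric, it costs only $O(n)$ further nodes. ∎

Let $w(n)$ be the least $N$ such that every $N$-causal local model agrees with a global model on graphs with at most $n$ nodes. By Theorems 3 and 5 and the prime number theorem,

$$(1-o(1))\,n^2\ \le\ w(n)\ \le\ 32n^2.$$

Theorem 5 does not bound the depth, so it applies, for instance, to recurrent local models that run until the root signals termination.

**Corollary 6.** *A function is invariant under global equivalence if and only if it is causal and invariant under local equivalence.*

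*Proof.* Local equivalence implies global equivalence by (F1). Every rooted graph is globally equivalent to its causal past, since the recursion for $\gamma_0^\ell$ follows only causal walks. This gives the forward implication. For the converse, apply Theorem 5 for every $n$. ∎

The proof of Theorem 5 also turns any advantage over global models into an explicit violation of causality.

**Corollary 7.** *Suppose we are given two globally equivalent rooted graphs with at most $n$ nodes, and oracle access to a local model that separates them. In polynomial time we can find a rooted graph with at most $32n^2$ nodes, and a single event outside its causal past whose deletion changes the output.*

## Conclusions

On colour-persistent graphs, global message passing is the causal fragment of local message passing. For inputs with $n$ nodes, causality forces this collapse once it holds up to size $\Theta(n^2)$.

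Our results allow arbitrary aggregation and combination functions, and we do not claim that the conversion preserves width or a particular parametrisation. We leave open the constant in the threshold, whether a polynomial threshold can also preserve the number of layers, and the case of colours that change over time.

# Appendix

## Proof details for Causal Characterisation

**Proof of Theorem 2.** Suppose that a global model with $L$ layers computes $f$. Then $f$ depends only on $\gamma_0^L(v)$, so by (F1) and (F2) a local model with $L$ layers computes it. The recursion for $\gamma_0^L(v)$ inspects only events on causal walks, so $f$ is causal.

Conversely, let $f$ be causal and depend only on $\lambda^L(v)$. Call a walk *reduced* if it never uses the same event twice in succession. Let $\mathcal T$ be the tree of reduced walks from $v$ of length at most $L$, with colours and ages inherited from $X$. By induction on $\ell$, a walk of length at most $L-\ell$ has the same $\lambda^\ell$ in $\mathcal T$ as its endpoint has in $X$. Hence

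$$f(X)=f(\mathcal T)=f(\mathsf{past}(\mathcal T)).$$

In a tree, the path from the root to a node is a subsequence of every walk to that node. Thus $\mathsf{past}(\mathcal T)$ is the tree of reduced causal walks of length at most $L$. By (F2), it suffices to recover this tree, up to isomorphism, from $\gamma_0^L(v)$.

For a step from $x$ to $y$ along an event of age $b$, let $M^k(x,y,b)$ be the tree of its reduced continuations by at most $k$ events with non-decreasing ages, all at least $b$. We claim that this tree is determined by $b$, $\gamma_b^k(x)$ and $\gamma_b^k(y)$.

For $k=0$ the tree is one node of colour $c(y)$. For $k\ge1$, take the multiset in $\gamma_b^k(y)$ and remove one copy of $(b,\gamma_b^{k-1}(x))$. What remains lists the pairs $(b',\gamma_{b'}^{k-1}(z))$ over all possible next steps from $y$ to a node $z$. By (F1) we also know $\gamma_{b'}^{k-1}(y)$. By induction, we therefore know the multiset of subtrees $M^{k-1}(y,z,b')$ together with their ages $b'$. This proves the claim.

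Finally, $\gamma_0^L(v)$ determines $c(v)$ and the multiset of triples $(b,\gamma_b^{L-1}(v),\gamma_b^{L-1}(y))$ over the events $(\{v,y\},b)$. By the claim, it determines $\mathsf{past}(\mathcal T)$. ∎

## Proof details for Causality on Small Graphs

We first describe global equivalence by partitions. Let $U$ be a graph with $m$ nodes whose events have ages $a_1<\dots<a_T$, where $T\ge1$. A *chain* is a sequence of partitions $Q_1,\dots,Q_T$ in which each $Q_i$ is $a_i$-equitable and refines the next partition.

**Lemma 8.** *For nodes $v,u$ of $U$, the following are equivalent:*

1. *$\gamma_0^m(v)=\gamma_0^m(u)$,*
2. *$v$ and $u$ share a class of $Q_1$ in some chain,*
3. *$(U,v)$ and $(U,u)$ are globally equivalent.*

*Proof.* (2)⇒(3). Nodes sharing a class of $Q_i$ have equally many $a_j$-neighbours in each class of $Q_j$, for all $j\ge i$. By induction on $\ell$, they have the same $\gamma_{a_i}^\ell$. Moreover, $\gamma_0^\ell=\gamma_{a_1}^\ell$.

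(3)⇒(1) is immediate.

(1)⇒(2). Let $Q_i^\ell$ be the partition induced by $\gamma_{a_i}^\ell$, and let $Q_{T+1}^\ell$ be the partition by colour. By (F1), $Q_i^\ell$ becomes finer as $\ell$ increases or $i$ decreases. Let $Q_i$ be its limit in $\ell$. By definition:

(∗) Two nodes share a class of $Q_i^{\ell+1}$ if and only if they share a class of $Q_{i+1}^{\ell+1}$ and have equally many $a_i$-neighbours in each class of $Q_i^\ell$.

Hence the limits form a chain. We show by downward induction on $i$ that $Q_i^\ell=Q_i$ for all $\ell\ge|Q_i|$, where $|Q_i|$ is the number of classes. This is trivial for $i=T+1$.

For $i\le T$, put $\ell_0=|Q_{i+1}|$. From round $\ell_0$ onwards, (∗) makes $Q_i^{\ell+1}$ a fixed function of $Q_i^\ell$. So this partition gains a class in every round until it reaches its limit. It has at least $\ell_0$ classes in round $\ell_0$, and therefore reaches its limit by round $|Q_i|$. In particular, $Q_1^m=Q_1$. ∎

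**Proof of Theorem 3.** Both graphs have nodes $1,\dots,n$, root $1$, and events of age $0$ joining the root to all other nodes. At age $1$, the graph $G$ has a cycle on $1,\dots,p$, whereas $H$ has a triangle on $1,2,3$ and a cycle on $4,\dots,p$. Every event lies on a causal walk.

In the disjoint union, let $Q_2$ separate the nodes on cycles from the others, and let $Q_1$ additionally make the two roots a class of their own. This is a chain, so $G$ and $H$ are globally equivalent by Lemma 8.

Call a node a *centre* if it has $n-1$ neighbours at age $0$, each of which has exactly one neighbour at age $0$. This property depends only on $\lambda^2$. The stars of distinct centres are disjoint, so a graph with fewer than $np$ nodes has fewer than $p$ centres.

Let $q(X,v)=1$ if $v$ is a centre and its component at age $1$ is a cycle of length divisible by $p$. Otherwise let $q(X,v)=0$. The components of the root at ages $0$ and $1$ lie in the causal past, so $q$ is causal. Also $q(G)=1$ and $q(H)=0$.

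Put $L=2np$. We show that, on graphs with fewer than $np$ nodes, $q$ depends only on $\lambda^L(v)$. Let $(X,v)$ and $(Y,u)$ be such graphs with $\lambda^L(v)=\lambda^L(u)$ and $q(X,v)=1$. Then $u$ is a centre. By (F3), $\lambda^L$ induces an equitable partition of $X\sqcup Y$.

Any walk of age-$1$ events from one root can be copied, class by class, from the other root. So the two components at age $1$ meet the same classes, and the component of $u$ is also a cycle. Let the cycles have lengths $k$ and $k'$, and let them contain $k_C$ and $k'_C$ nodes of class $C$.

Let $d_{CD}$ be the number of $1$-neighbours in class $D$ of a node in class $C$. Double counting gives

$$k_Cd_{CD}=k_Dd_{DC},\qquad k'_Cd_{CD}=k'_Dd_{DC}.$$

By connectivity, $k_C/k'_C$ is the same for all classes meeting the cycles, and so equals $k/k'$. For the class $C$ of the roots we obtain $k\,k'_C=k'\,k_C$. This class consists of centres, so $1\le k_C<p$. As $p$ is prime and divides $k$, it divides $k'$. Hence $q(Y,u)=1$.

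By (F2), some local model agrees with $q$ on all graphs with fewer than $np$ nodes. It is $(np-1)$-causal and separates $G$ from $H$. ∎

**Proof of Theorem 4.** Both graphs have one colour, a root $h$, and nodes $x_{i,1},\dots,x_{i,4}$ for $1\le i\le k$. Their events are as follows:

- at age $2i$, the root is joined to $x_{i,1}$ and $x_{i,2}$,
- at age $2i+1$, the root is joined to $x_{i,1},\dots,x_{i,4}$,
- at age $2i+1$, the graph $G$ also has $x_{i,1}x_{i,2}$ and $x_{i,3}x_{i,4}$, whereas $H$ has $x_{i,1}x_{i,3}$ and $x_{i,2}x_{i,4}$.

We define a chain on $G\sqcup H$ in which equally named nodes always share a class. The roots form one class. At ages up to $2i$, the nodes with first index $i$ form the two classes $\{x_{i,1},x_{i,2}\}$ and $\{x_{i,3},x_{i,4}\}$. At greater ages they form one class. By Lemma 8, $G$ and $H$ are globally equivalent.

We may assume that $\tilde G$ and $\tilde H$ are connected. Call a node *$i$-marked* if it has exactly one $2i$-neighbour, and a *hub* if it has exactly two $2i$-neighbours for every $i$. By (F3) and connectivity, every node of $\tilde G$ has the local colours of some node of $G$, and likewise for $\tilde H$ and $H$. This gives three properties.

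- In $\tilde G$, at each of the ages $2i$ and $2i+1$, every hub has exactly two $i$-marked neighbours, and every $i$-marked node has exactly one hub neighbour.
- In $\tilde G$, every $i$-marked node has exactly one $i$-marked $(2i+1)$-neighbour, called its *partner*.
- In $\tilde H$, no two $i$-marked nodes are $(2i+1)$-neighbours.

Suppose that $M$ hubs of $\tilde G$ are reached by causal walks with all ages below $2i$. They have $2M$ distinct $i$-marked $2i$-neighbours. These nodes, and their images under the isomorphism of the pasts, are reached by causal walks ending at age $2i$. So all their events of ages $2i$ and $2i+1$ lie in the respective pasts. The images are therefore $i$-marked in $\tilde H$, and by the third property no two of the $2M$ nodes are partners.

Adding their partners gives $4M$ distinct $i$-marked nodes. These have at least $2M$ hub neighbours at age $2i+1$, all reached with ages below $2i+2$. Starting from the root, we obtain $2^k$ hubs in the causal past. ∎

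## Proof details for Quadratic Causality Threshold

Throughout this section, $f$ is $N$-causal and invariant under local equivalence. In particular, it ignores components that do not contain the root.

Let $\theta\in[0,\infty]$. A graph is *$\theta$-old* if all its events have age at least $\theta$. A *$\theta$-frame* is a rooted graph $F$ with a set $S$ of nodes, called *ports*, such that every event at a port has age below $\theta$. The root may be a port, and events not incident with ports may have any age.

Let $A$ be $\theta$-old and let $\phi:S\to V(A)$ be a colour-preserving injection. We obtain $F[A,\phi]$ from the disjoint union of $F$ and $A$ by *gluing*, that is, identifying, each port $s$ with $\phi(s)$. The root is that of $F$. A *$\theta$-context* $K$ is a $\theta$-frame with one port, and we write $K[A,x]$ when this port is glued to $x$.

**Lemma 9 (Padding).** *Let $X=F[A,\phi]$. Let $Y$ be obtained from $X$ by gluing the ports of further $\theta$-frames to nodes of $A$ outside $\phi(S)$, keeping the root of $X$. Then $\mathsf{past}(Y)=\mathsf{past}(X)$.*

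*Proof.* Suppose that a causal walk uses an added event, and consider the first one. It starts at a port $z$ of an added frame, so its age is below $\theta$. The node $z$ is not in $F$. Hence $z$ is not the root, and the walk entered it by an event of $A$, of age at least $\theta$. This contradicts the causality of the walk. ∎

**Lemma 10 (Splitting).** *Let $X=F[A,\phi]$ with $2|X|\le N$, and let $S=S_0\sqcup S_1$. Obtain $X'$ from $F$ and two copies $A_0,A_1$ of $A$ by gluing each $s\in S_i$ to $\phi(s)$ in $A_i$. Then $f(X')=f(X)$.*

*Proof.* Add a second copy of $F$ to $X'$, and glue its ports $s\in S_i$ to $\phi(s)$ in $A_{1-i}$. The resulting graph $Y$ has $2|X|$ nodes. By Lemma 9 and $N$-causality, $f(X')=f(Y)$. The projection $Y\to X$ preserves colours, ages and the root, and maps the events at each node bijectively onto the events at its image. So $Y$ and $X$ are locally equivalent. ∎

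Let $A,A'$ be $\theta$-old graphs with nodes $x,x'$ of the same colour. We call $(A,x)$ and $(A',x')$ *$(\theta,k)$-interchangeable* if

$$f(K[A,x])=f(K[A',x'])$$

for every $\theta$-context $K$ with $|K|\le k$ whose port has that colour. The next lemma passes from one port to many, at only an additive cost in size.

**Lemma 11 (Transfer).** *Let $F$ be a $\theta$-frame, and consider gluings $F[A,\phi]$ and $F[A',\phi']$ with $|F|+|A|+|A'|\le k\le N/2$. If $(A,\phi(s))$ and $(A',\phi'(s))$ are $(\theta,k)$-interchangeable for every port $s$, then $f(F[A,\phi])=f(F[A',\phi'])$.*

*Proof.* For $I\subseteq S$, form $X_I$ from $F$, $A$ and $A'$ by gluing the ports in $I$ along $\phi'$ and the other ports along $\phi$. Up to components not containing the root, $X_\emptyset$ and $X_S$ are the two given graphs. It suffices to show that $f(X_I)=f(X_{I\cup\{s\}})$ for $s\notin I$.

Form $K$ in the same way as $X_I$, but leave $s$ unglued. Then $K$ is a $\theta$-context with port $s$ and at most $k$ nodes. We have

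$$f(X_I)=f(K[A,\phi(s)])=f(K[A',\phi'(s)])=f(X_{I\cup\{s\}}).$$

The first equality is Lemma 10 with $S_1=\{s\}$, where $A'$ is regarded as part of the frame. The second is the hypothesis. The third is Lemma 10 again, with $A$ regarded as part of the frame. ∎

**Lemma 12** (after Kiefer, Schweitzer, and Selman 2015). *Let $P$ be an equitable partition of a graph $B$. There is a graph $R$ on the same coloured nodes such that:*

- *for every age $a$, each node has as many $a$-neighbours in each class of $P$ as it has in $B$,*
- *$R$ has an automorphism $\rho$ whose cycles are the classes of $P$.*

*Proof.* Identify each class of size $p$ with $\mathbb Z_p$, and let $\rho$ add $1$ in every class. Events of different ages may join the same pair of nodes, so we can treat each age separately.

Inside a class of size $p$, the events of $B$ form a $d$-regular graph with $d<p$ and $dp$ even. Replace it by the circulant graph with differences $\pm1,\dots,\pm\lfloor d/2\rfloor$, together with $p/2$ if $d$ is odd.

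Between classes of sizes $p$ and $q$, the number $e\le pq$ of events is divisible by both $p$ and $q$. Each orbit of $\rho$ on $\mathbb Z_p\times\mathbb Z_q$ is a biregular graph with $\operatorname{lcm}(p,q)$ edges. Take the union of $e/\operatorname{lcm}(p,q)$ orbits. ∎

**Proof of Theorem 5.** Put $N=32n^2$. Let $(G,v)$ and $(H,u)$ have at most $n$ nodes and satisfy $\gamma_0^{2n}(v)=\gamma_0^{2n}(u)$. By (F2), it suffices to prove that $f(G,v)=f(H,u)$. Let $U=G\sqcup H$, with node set $V$ of size $m\le2n$. We must show that $f(U,v)=f(U,u)$. This is immediate if $U$ has no events.

Otherwise, (F1) and Lemma 8 give a chain in whose first partition $v$ and $u$ share a class. Let $P_1,\dots,P_r$ be its distinct partitions, finest first. Since $P_1$ has at most $m-1$ classes, $r\le m-1$. Let $\theta_j$ be the least age at which the chain uses $P_j$. Put $\theta_{r+1}=\infty$, and let $P_{r+1}$ be the partition by colour.

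Let the *block* $B_j$ be the graph on $V$ containing the events of $U$ with ages in $[\theta_j,\theta_{j+1})$. Then $P_j$ is equitable for $B_j$. Let $R_j$ be the graph that Lemma 12 gives for $B_j$ and $P_j$. Define

$$Z_j=R_j\cup\dots\cup R_r,\qquad k_j=m^2+3mj,$$

where unions are taken on the common node set $V$ and $Z_{r+1}$ has no events. For all $j\le r+1$ we have $k_j\le4m^2\le N/2$.

We repeatedly use the following observation. If $K$ is a $\theta_j$-context and $W\in\{B_j,R_j\}$, then $K[W,x]$ is a $\theta_{j+1}$-frame with port set $V$. Gluing it to $Z_{j+1}$ along the identity gives $K[W\cup Z_{j+1},x]$.

**Step 1.** *If $x$ and $y$ share a class of $P_j$, then $(Z_j,x)$ and $(Z_j,y)$ are $(\theta_j,k_j)$-interchangeable.*

We use downward induction on $j$. For $j=r+1$, the two gluings are isomorphic.

Let $j\le r$, and let $K$ be a $\theta_j$-context with $|K|\le k_j$. By Lemma 12, some automorphism $\sigma$ of $R_j$ maps $x$ to $y$ and preserves every class of $P_j$. For the frame $F=K[R_j,x]$ we have

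$$F[Z_{j+1},\mathrm{id}]=K[Z_j,x],\qquad F[Z_{j+1},\sigma]\cong K[Z_j,y].$$

Indeed, gluing along $\sigma$ turns the events of $R_j$ into $\sigma(R_j)=R_j$ and attaches $K$ at $\sigma(x)=y$.

For every $z\in V$, the nodes $z$ and $\sigma(z)$ share a class of $P_{j+1}$. By induction, $(Z_{j+1},z)$ and $(Z_{j+1},\sigma(z))$ are $(\theta_{j+1},k_{j+1})$-interchangeable. Since $|F|+2m\le k_j+3m=k_{j+1}$, Lemma 11 gives $f(K[Z_j,x])=f(K[Z_j,y])$.

**Step 2.** *For all $j\le r$ and $x\in V$, the pairs $(B_j\cup Z_{j+1},x)$ and $(Z_j,x)$ are $(\theta_j,3m)$-interchangeable.*

Let $K$ be a $\theta_j$-context with $|K|\le3m$. Fix a representative of each class of $P_j$, and write $z^*$ for the representative of the class of $z$. For $W\in\{B_j,R_j\}$, obtain $\widehat W$ from $W$ by gluing each $z\in V$ to the node $z^*$ of its own private copy of $Z_{j+1}$. The graph $\widehat W$ is $\theta_j$-old and has $m^2$ nodes.

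Apply Lemma 11 to $F=K[W,x]$, with $A=Z_{j+1}$ and $\phi=\mathrm{id}$. Let $A'$ be the disjoint union of the $m$ private copies, and let $\phi'(z)$ be $z^*$ in the copy belonging to $z$. The required interchangeability follows from Step 1, because a context glued to one copy is disconnected from the others. The size condition holds because $|F|+|A|+|A'|\le m^2+5m\le k_{j+1}$. Hence

$$f(K[W\cup Z_{j+1},x])=f(K[\widehat W,x]).$$

Next, glue a fresh copy of $K$ to every other node of $V$ in the $P_j$-class of $x$. The resulting graph $Y_W$ has at most $m^2+3m^2\le N$ nodes. By Lemma 9 and $N$-causality,

$$f(K[\widehat W,x])=f(Y_W).$$

It remains to show that $Y_{B_j}$ and $Y_{R_j}$ are locally equivalent. In both graphs, label each $z\in V$ by its class in $P_j$. Every other node lies in a copy of $K$ or $Z_{j+1}$ attached to some $z\in V$. Label it by the class of $z$, the kind of copy, and its name within that copy.

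Nodes of $V$ with the same label carry identical attachments. By Lemma 12, they also have equally many $a$-neighbours in each class of $P_j$, whether counted in $B_j$ or in $R_j$. Other nodes with the same label occupy the same position in identically labelled attachments. So the labels form an equitable partition of $Y_{B_j}\sqcup Y_{R_j}$, and the two roots have the same label. By (F3), $f(Y_{B_j})=f(Y_{R_j})$. Since $R_j\cup Z_{j+1}=Z_j$, this proves Step 2.

**Step 3.** *$f(U,v)=f(U,u)$.*

For $0\le j\le r$, let $U_j=B_1\cup\dots\cup B_j\cup Z_{j+1}$, so that $U_r=U$ and $U_0=Z_1$. Let $j\ge1$ and $z\in\{v,u\}$. The graph $B_1\cup\dots\cup B_{j-1}$ on $V$, rooted at $z$ and with every node a port, is a $\theta_j$-frame. Step 2 and Lemma 11 with $k=3m$ give $f(U_j,z)=f(U_{j-1},z)$. Hence $f(U,z)=f(Z_1,z)$.

Finally, $v$ and $u$ share a class of $P_1$. Step 1, applied with a one-node context, gives $f(Z_1,v)=f(Z_1,u)$. ∎

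**Proof of Corollary 7.** Expand the uses of Lemmas 10 and 11 in the proof above. Each equality asserted in Steps 1–3 is then derived through a sequence of $O(m^2)$ graphs. This sequence can be constructed in polynomial time, and its graphs have at most $N$ nodes. Each consecutive pair is of one of three kinds:

1. the graphs are locally equivalent,
2. the graphs have the same causal past,
3. the pair is an instance of the interchangeability in Step 1 or Step 2.

Start with the equality in Step 3, which fails by assumption. Evaluate the model along its sequence and choose a consecutive pair with different outputs. This pair is not of the first kind. If it is of the third kind, repeat the procedure on the sequence for that instance.

Step 3 invokes Steps 1 and 2, Step 2 invokes only Step 1, and Step 1 at index $j$ invokes only Step 1 at index $j+1$. At index $r+1$ the equality cannot fail. So after $O(m)$ repetitions we find a pair of the second kind.

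At least one graph of this pair has an output different from that of the common causal past. Delete its events outside the past one at a time. These deletions never change the past, and at the end the component of the root equals the past. Hence one of the deletions changes the output. ∎
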